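# Time-Consistent Risk Measures That Reduce to Risk-Neutral Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some risk-averse Markov decision processes (MDPs) become risk-neutral once auxiliary actions are added and the rewards are rewritten. The construction needs no transition probabilities, so ordinary reinforcement learning (RL) applies to the result. We characterize the stationary, continuous, law-invariant, time-consistent criteria that admit such a reduction, allowing arbitrary auxiliary actions and memory. A reduction exists if and only if the criterion never loses from earlier information. In that case a monotone change of scale turns the Bellman operator into a risk-neutral one with manipulated rewards and discount factors. For dynamic risk measures the scale can be taken linear or exponential, and without discounting we obtain a closed formula for all reducible measures. The reducible coherent measures are exactly the expected conditional risk measures (ECRMs) whose one-step measure is convex in the law. For any coherent measure that is not an ECRM, including nested conditional value-at-risk (CVaR), every attempted reduction can lose almost the whole range of the return.

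## I. INTRODUCTION

Most algorithms and guarantees in RL concern the expected total reward. An attractive way to handle risk is therefore to rewrite a risk-averse problem as a risk-neutral one. For the rewriting to be useful in learning, it must not depend on the unknown transition probabilities.

Such reductions are known for several *static* risk measures, which act on the total reward. The variational formula for CVaR [2] leads to an MDP with an augmented state [3], and Ref. [4] reduces all optimized certainty equivalents to standard RL. Polyhedral risk measures [5] play a similar role in stochastic programming. These criteria are in general not time consistent. The usual *dynamic* alternative is to nest one-step risk measures [6]. Learning under nested measures has relied on algorithms with a nonlinear Bellman operator [7]–[10].

Yu and Shen [1] obtained time consistency and a reduction together. They carried the ECRMs of [11] over to discounted MDPs and showed that the mean-CVaR case is a risk-neutral problem with one auxiliary action. This raises the question of how far the method goes. Could a more elaborate augmentation handle nested CVaR? Which time-consistent criteria can risk-neutral RL optimize at all?

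Existing characterizations address other questions. Ref. [12] describes the preferences that expected reward can express without auxiliary actions. Refs. [13], [14] describe static risk measures that obey a dynamic programming equation.

The closest work is in decision theory. Kreps and Porteus [15] showed that a recursion that is linear in probabilities prefers early information exactly when it is convex in the continuation value. Unobserved actions induce preferences that are convex in probabilities [16]. Ergin and Sarver [17] derived such hidden actions from a preference for early information, in a two-stage model with expected utility at the first stage. Sarver [18] obtained recursive suprema of expected utilities from an axiom of mixture aversion. Grant, Kajii and Polak [19], [20] related preference for information to quasi-convexity, and showed that it nearly forces the betweenness and rank-dependent models to be expected utility. Differential tests are known for smooth Kreps–Porteus models [21], [22]. For a general recursion, these ideas lead only to quasi-convexity, whereas a reduction needs convexity. A quasi-convex function need not become convex under any monotone transformation [23].

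This paper shows that time consistency closes this gap.

- Theorem 1 characterizes the reducible criteria, with no assumption of smoothness, concavity or linearity in probabilities. It also shows that whenever some reduction exists, there is one of a simple stationary form.
- Theorem 2 classifies the reducible risk measures. It yields a converse to [1]: among coherent measures, only ECRMs can be reduced.
- Theorem 3 shows that coherent measures other than ECRMs admit no useful approximate reduction either.

Two worked examples illustrate the results.

## II. Preliminaries

### A. Time-Consistent Criteria

All random variables take finitely many values. Let $\mathcal D$ be the convex set of finitely supported laws on $\mathbb R^2$. We view its elements as laws of pairs $(r,v)$, where $r$ is the next reward and $v$ is the value of what follows. For $W:\mathcal D\to\mathbb R$, we write $W(r,v)$ for the value of $W$ at the law of $(r,v)$.

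**Definition 1.** A *criterion* is a map $W:\mathcal D\to\mathbb R$ with the following properties.

- **(A1)** For every compact $K\subset\mathbb R^2$, the restriction of $W$ to laws supported in $K$ extends to a weakly continuous function on all probability laws on $K$.
- **(A2)** If $v\le v'$, then $W(r,v)\le W(r,v')$. The inequality is strict when $r,v,v'$ are constants and $v<v'$.
- **(A3)** $W$ maps onto $\mathbb R$.

Given a filtration $(\mathcal F_t)$, adapted rewards $r_1,\dots,r_T$ and a terminal payoff $V_T$, the criterion assigns the values

$$V_t=W\big(\text{law of }(r_{t+1},V_{t+1})\text{ given }\mathcal F_t\big).\tag{1}$$

These values are time consistent by (A2): if two reward processes agree through stage $k$ and $V_k\ge V'_k$, then $V_l\ge V'_l$ for all $l<k$. Conversely, time consistency makes $V_t$ a function of $(r_{t+1},V_{t+1})$ that is monotone in $V_{t+1}$. Equation (1) adds that this function is the same at every stage and depends only on the conditional law; compare [15], [25].

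### B. Dynamic Risk Measures

**Definition 2.** A criterion $W$ is a *risk measure* with discount factor $\gamma\in(0,1]$ if it is nondecreasing in $r$, satisfies $W(0,0)=0$, and obeys

$$W(r+c,v+c')=W(r,v)+c+\gamma c'$$

for all constants $c,c'$. It is *homogeneous* if $W(cr,cv)=cW(r,v)$ for $c>0$. It is *coherent* if it is homogeneous and $W(r+r',v+v')\ge W(r,v)+W(r',v')$.

Let $\rho$ be a static risk measure. By this we mean that $\rho$ is law invariant, monotone, continuous as in (A1), and satisfies $\rho(0)=0$ and $\rho(X+c)=\rho(X)+c$. The two standard constructions are

$$\text{nested: } W(r,v)=\rho(r+\gamma v),\qquad \text{ECRM: } W(r,v)=\rho(r)+\gamma\,\mathbb E[v].\tag{2}$$

With $V_T=0$, the ECRM unrolls to $V_0=\sum_t\gamma^{t-1}\mathbb E[\rho(r_t\mid\mathcal F_{t-1})]$. Ref. [1] takes $\rho=(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}_\alpha$, with the lower-tail CVaR, and uses

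$$\rho(r)=\max_{\eta\in\mathbb R}\mathbb E[g_0(\eta,r)],\qquad g_0(\eta,r)=(1-\lambda)r+\lambda\eta-\tfrac{\lambda}{\alpha}[\eta-r]_+ .\tag{3}$$

A functional is *convex in the law* if it is convex under mixtures of laws. This is compatible with concavity in the random variable, which expresses risk aversion. The measure (3) has both properties.

Put $\varphi_0(x)=x$ and $\varphi_\beta(x)=-e^{-\beta x}/\beta$ for $\beta\neq0$. The entropic risk measure is $\mathrm{Ent}_\beta(X)=\varphi_\beta^{-1}(\mathbb E[\varphi_\beta(X)])$. It is strictly decreasing in $\beta$ when $X$ is not constant.

### C. Markov Decision Processes and Risk-Neutral Reductions

A *skeleton* is a finite MDP without its transition probabilities. It consists of a horizon $T$, finite state sets for the stages $0,\dots,T$, an initial state $s_0$, finite action sets, the allowed successors of each state-action pair, rewards $r(s,a,s')$ and terminal payoffs. Given a transition kernel $P$, the optimal values are

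$$Q(s,a)=W\big(r(s,a,s'),V(s')\big)\ \text{ with } s'\sim P(\cdot|s,a),\qquad V(s)=\max_aQ(s,a),$$

where $V$ is the terminal payoff at stage $T$. We write $Q(a;P)$ for $Q(s_0,a)$.

An *augmentation* of a skeleton consists of nonempty sets $H_0,\dots,H_T$ of auxiliary actions and a real function $G$ of the entire history of states, actions and auxiliary actions. An augmented policy picks the action and the auxiliary action of stage $t$ from the history up to $s_t$. The states still move according to $P$. Let $\widetilde Q(a;P)$ be the supremum of $\mathbb E[G]$ over augmented policies with first action $a$.

**Definition 3.** A criterion is *reducible* if every skeleton has an augmentation such that, for every kernel $P$, each maximizer of $\widetilde Q(\cdot\,;P)$ maximizes $Q(\cdot\,;P)$.

This definition is deliberately permissive. Auxiliary states, manipulated rewards and manipulated discount factors can all be absorbed into $G$. The augmentation may depend on everything except $P$, and it need not preserve values.

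For a risk measure, a terminal payoff can be replaced by one more reward followed by an absorbing state with zero reward. Our negative results therefore also apply to infinite-horizon MDPs. They use only trees with a single decision at the root, so they apply as well when rewards are attached to states, as in [1].

## III. Risk-Neutral Reductions of Time-Consistent Criteria

### A. Characterization of the Reducible Criteria

We first describe the form that every reduction can be given.

**Definition 4.** A continuous, strictly increasing $\varphi:\mathbb R\to\mathbb R$ is a *scale* for $W$ if the following holds. For every compact interval $J$ there are a set $H$ and real functions $g$ and $d\ge0$ on $H\times J\times\mathbb N$ such that

$$\varphi(W(r,v))=\sup_{\eta\in H}\ \mathbb E\Big[\max_{z\in\mathbb N}\big\{g(\eta,r,z)+d(\eta,r,z)\,\varphi(v)\big\}\Big]\tag{4}$$

for all $(r,v)$ with values in $J\times J$.

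Here $\eta$ is an auxiliary action chosen before a transition and $z$ is one chosen after it. The function $g$ is a manipulated reward, and $d$ is a manipulated discount factor that may exceed one. The construction of [1] corresponds to $\varphi=\varphi_0$, $g=g_0$ and $d=\gamma$.

For $x\in\mathbb R$ and a finitely supported law $L$ on $\mathbb R$, write $x\preceq L$ if

$$W\big((1-p)\nu+p\,\delta_{(r,x)}\big)\le W\big((1-p)\nu+p\,\delta_r\otimes L\big)\tag{5}$$

for all $\nu\in\mathcal D$, $p\in[0,1]$ and $r\in\mathbb R$. In words, replacing the continuation value $x$ by the lottery $L$ never hurts. We use three facts.

- **(F1)** $x\preceq\delta_y$ if and only if $x\le y$. This follows from (A2).
- **(F2)** If $x\preceq\sum_iq_i\delta_{y_i}$ and $y_i\preceq L_i$ for all $i$, then $x\preceq\sum_iq_iL_i$. To see this, replace the atoms one at a time. The $y_i$ need not be distinct.
- **(F3)** The relation is preserved under limits $x_n\to x$ and $L_n\to L$ with supports in a fixed compact set. This follows from (A1).

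**Definition 5.** A criterion *prefers early information* if, for every finite mixture of laws $\mu_i\in\mathcal D$,

$$W\Big(\sum_iq_i\mu_i\Big)\preceq\sum_iq_i\,\delta_{W(\mu_i)}.\tag{6}$$

This is the weak preference for early resolution of uncertainty of [15]. It says that learning the index $i$ one stage sooner never lowers the value.

Three lemmas connect Definitions 3–5. The first isolates a limitation of all augmentations.

A *tree* is a skeleton in which each nonterminal state has one action and each state other than the root has one predecessor. Its value $V(\mathbf p)$ depends on the kernel only through the induced law $\mathbf p$ on the leaves. The *double* of a tree consists of two copies joined at the root, where the action at the root selects the copy.

**Lemma 1.** Let $\mathbf p_1,\dots,\mathbf p_m$ be laws on the leaves of a tree, with average $\bar{\mathbf p}$. For every augmentation of the double, there is a kernel that has some $\mathbf p_j$ on one copy and $\bar{\mathbf p}$ on the other, and for which the action leading to $\mathbf p_j$ maximizes $\widetilde Q$.

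*Proof.* Fix an augmented policy with first action $a$. Its auxiliary actions are functions of the path, so $\mathbb E[G]$ is a linear function of the leaf law $\mathbf p$ on copy $a$. The supremum $\widetilde Q_a(\mathbf p)$ of these functions is convex. Hence

$$\widetilde Q_a(\bar{\mathbf p})\le M_a:=\max_j\widetilde Q_a(\mathbf p_j).$$

Label the copies so that $M_1\ge M_2$. Put a law attaining $M_1$ on copy 1, and put $\bar{\mathbf p}$ on copy 2. ∎

The second lemma is a test for a scale.

**Lemma 2.** A continuous, strictly increasing $\varphi$ is a scale for $W$ if and only if

- **(S1)** $\varphi\circ W$ is convex in the law, and
- **(S2)** $x\preceq L$ whenever $\varphi(x)=\int\varphi\,dL$.

It suffices to check (S2) for two-point laws $L$.

*Proof.* The right side of (4) is a supremum of linear functions of the law, which gives (S1). Its integrand is convex in $\varphi(v)$, which gives (S2) by Jensen's inequality.

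Now assume (S1) and the two-point case of (S2). Fix $J$ and let $I=\varphi(J)$. If $\nu$ is the law of a pair $(r,u)$ in $J\times I$, put $\Psi(\nu)=\varphi(W(r,\varphi^{-1}(u)))$. Call $\psi:J\times I\to\mathbb R$ a *minorant* if $\int\psi\,d\nu\le\Psi(\nu)$ for all such $\nu$ and each $\psi(r,\cdot)$ is a maximum of finitely many affine functions with nonnegative slopes. We show that $\Psi(\nu)$ is the supremum of $\int\psi\,d\nu$ over minorants. Then (4) holds with $H$ the set of minorants.

Fix $\nu_0$ and $\varepsilon>0$. By (A1) and compactness, there is $\Delta>0$ such that moving mass by at most $\Delta$ in each coordinate changes $\Psi$ by at most $\varepsilon$. Take a finite product grid in $J\times I$ of mesh at most $\Delta$ that contains the corners and the support of $\nu_0$. Let $\nu_1$ be uniform on the grid, and let $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$ for $0<\theta<1$.

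The law $\nu_\theta$ lies in the relative interior of the simplex of laws on the grid. By (S1), $\Psi$ has a supporting affine function there. That is, there is a function $\psi$ on the grid with $\int\psi\,d\nu\le\Psi(\nu)$ on the simplex and with equality at $\nu_\theta$. For small $\theta$,

$$\int\psi\,d\nu_0\ge\frac{\Psi(\nu_\theta)-\theta\Psi(\nu_1)}{1-\theta}\ge\Psi(\nu_0)-\varepsilon .$$

We claim that $\psi$ is convex and nondecreasing in $u$. Take grid values $r$ and $u_1<u_2<u_3$, write $u_2=(1-q)u_1+qu_3$, and let

$$D=(1-q)\delta_{(r,u_1)}+q\,\delta_{(r,u_3)}-\delta_{(r,u_2)}.$$

For small $t>0$, $\nu_\theta-tD$ is a law on the grid, and (S2) gives $\Psi(\nu_\theta-tD)\le\Psi(\nu_\theta)$. Hence $\int\psi\,d(\nu_\theta-tD)\le\int\psi\,d\nu_\theta$, so $\int\psi\,dD\ge0$. This is convexity. The same argument with $D=\delta_{(r,u_2)}-\delta_{(r,u_1)}$ and (A2) gives monotonicity.

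Extend $\psi$ to $J\times I$ by rounding $r$ down to the grid and interpolating linearly in $u$. Any $\nu$ then satisfies $\int\psi\,d\nu=\int\psi\,d\nu'$ for a grid law $\nu'$ obtained by moving mass by at most $\Delta$ in each coordinate. Thus $\int\psi\,d\nu\le\Psi(\nu)+\varepsilon$. So $\psi-\varepsilon$ is a minorant, and it comes within $2\varepsilon$ of $\Psi$ at $\nu_0$. ∎

The third lemma is the main step. It constructs a scale from the purely ordinal condition (6). We take the upper envelope of all convexifying transformations, in the spirit of Perron's method and of Debreu's least concave utility [24]. In [24] one such transformation is assumed to exist. Here the recursion supplies it.

**Lemma 3.** If $W$ prefers early information, then it has a scale $\varphi$ with $\varphi(0)=0$, $\varphi(1)=1$ and the following property.

- **(S3)** Let $\Theta$ be an affine bijection of $\mathcal D$ and $\tau$ an increasing bijection of $\mathbb R$ such that $W\circ\Theta=\tau\circ W$. Then $\varphi\circ\tau$ is an increasing affine function of $\varphi$.

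*Proof.* In this proof $a<b$ denote real numbers. By (6), (F1) and (F2), we have $W(\sum_iq_i\mu_i)\le\max_iW(\mu_i)$. Hence $\mathcal D_b=\{\mu:W(\mu)\le b\}$ is convex.

Let $\mathcal K_{ab}$ be the set of nondecreasing $f:(-\infty,b]\to\mathbb R$ such that $f(a)\le0$, $f(b)\le1$ and $f\circ W$ is convex on $\mathcal D_b$. Define

$$h_{ab}(x)=\sup\{f(x):f\in\mathcal K_{ab}\},$$

and write $h=h_{ab}$. Since $0\in\mathcal K_{ab}$, we have $0\le h\le1$ and $h(a)=0$. A supremum of convex functions is convex, so $h\in\mathcal K_{ab}$.

*Step 1: lower bounds on $h$.* Let $L_q=(1-q)\delta_a+q\delta_b$. For $x\le b$, facts (F1)–(F3) show that $\{q\in[0,1]:x\preceq L_q\}$ is an interval $[f_0(x),1]$, where $f_0$ is nondecreasing and $f_0(a)=0$. For $\mu_i\in\mathcal D_b$, (6) and (F2) give

$$W\Big(\sum_iq_i\mu_i\Big)\preceq L_{\bar q},\qquad \bar q=\sum_iq_if_0(W(\mu_i)).$$

So $f_0\circ W$ is convex on $\mathcal D_b$, and $f_0\in\mathcal K_{ab}$. Hence $h\ge f_0$, which means

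$$x\preceq L_{h(x)}\qquad\text{for all }x\le b.\tag{7}$$

By (7) and (F1), $h(x)>0$ for $x>a$. Next let $q=\lim_{x\uparrow b}h(x)$. By (7) and (F3), $b\preceq L_q$. Repeated use of (F2) gives $b\preceq L_{q^n}$ for all $n$. If $q<1$, then $b\preceq\delta_a$ by (F3), which contradicts (F1). Thus $q=h(b)=1$.

*Step 2: an upper bound and continuity.* By (A3), there are laws with $W(\mu_0)=a$ and $W(\mu_1)=b$. Let $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$ and $k(\theta)=h(W(\mu_\theta))$. The function $k$ is convex and satisfies $0\le k(\theta)\le\theta$, so it is continuous on $[0,1)$.

Every $x\in[a,b)$ equals $W(\mu_\theta)$ for some $\theta<1$. Hence $h(x)<1$ for $x<b$. Moreover, the interval $k([0,1))$ contains $h([a,b))$, so by Step 1 it equals $[0,1)$. The monotone function $h$ therefore maps onto $[0,1]$, and so it is continuous.

*Step 3: consistency between intervals.* Let $a\le a'<b'\le b$. We claim that

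$$h(x)=h(a')+\big(h(b')-h(a')\big)\,h_{a'b'}(x)\qquad\text{for }x\in[a',b'].\tag{8}$$

This is clear if $h(a')=h(b')$. Otherwise, let $f$ equal the right side of (8) on $[a',b']$ and equal $h$ elsewhere. The function $(h-h(a'))/(h(b')-h(a'))$, restricted to $(-\infty,b']$, belongs to $\mathcal K_{a'b'}$. Hence $h\le f$. By Steps 1 and 2, $f$ is continuous and nondecreasing, and it agrees with $h$ outside $(a',b')$. If $f\circ W$ is convex on $\mathcal D_b$, then $f\in\mathcal K_{ab}$, so $f\le h$ and (8) follows.

Suppose instead that $k(\theta)=f(W(\mu_\theta))$ exceeds its chord somewhere on a segment $(\mu_\theta)_{0\le\theta\le1}$ in $\mathcal D_b$. Let $\theta^*\in(0,1)$ be the smallest point at which the excess is largest. For all small $t>0$,

$$k(\theta^*)>\tfrac12k(\theta^*-t)+\tfrac12k(\theta^*+t).\tag{9}$$

If $W(\mu_{\theta^*})\in(a',b')$, then near $\theta^*$ the function $k$ is an increasing affine function of $h_{a'b'}(W(\mu_\theta))$. It is therefore convex there, contradicting (9). If $W(\mu_{\theta^*})\notin(a',b')$, then the convex function $h(W(\mu_\theta))$ lies below $k$ and touches it at $\theta^*$. This also contradicts (9), and (8) is proved.

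*Step 4: the scale.* For $a\le x<y\le b$, equation (8) on $[x,b]$ and Steps 1 and 2 give

$$h(y)-h(x)=(1-h(x))\,h_{xb}(y)>0.$$

Each $h_{ab}$ is thus continuous and strictly increasing on $[a,b]$. Rescale $h_{-n,n}$ affinely so that it equals $0$ at $0$ and $1$ at $1$. By (8), the restrictions of these functions to $[-n,n]$ extend one another. They define a continuous, strictly increasing $\varphi$ on $\mathbb R$ with

$$h_{ab}=\frac{\varphi-\varphi(a)}{\varphi(b)-\varphi(a)}\qquad\text{on }[a,b].\tag{10}$$

On any segment of $\mathcal D$, the values of $W$ lie in some $[a,b]$, so (10) gives (S1). Equations (7) and (10) give the two-point case of (S2). By Lemma 2, $\varphi$ is a scale.

Finally, take $\Theta$ and $\tau$ as in (S3). Since $f\circ\tau\circ W=f\circ W\circ\Theta$, the map $f\mapsto f\circ\tau$ is a bijection from $\mathcal K_{\tau(a)\tau(b)}$ onto $\mathcal K_{ab}$. Thus $h_{ab}=h_{\tau(a)\tau(b)}\circ\tau$. By (10), $\varphi\circ\tau$ is an increasing affine function of $\varphi$ on every compact interval, and hence on $\mathbb R$. ∎

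We can now prove the main result.

**Theorem 1.** For a criterion $W$, the following are equivalent:

- **(a)** $W$ is reducible.
- **(b)** $W$ prefers early information.
- **(c)** $W$ has a scale.

If $\varphi$ is a scale, then every skeleton has an augmentation with $\widetilde Q(a;P)=\varphi(Q(a;P))$ for all $a$ and $P$.

*Proof.* (a)⇒(b). Fix $\mu_1,\dots,\mu_m\in\mathcal D$ with average $\bar\mu$, and fix $\nu,p,r$ as in (5). We build a tree of depth two.

The root has children $s^1,\dots,s^m$, each reached with probability $p/m$ and reward $r$. Each $s^i$ has one leaf for every point $(r',v')$ in the support of $\bar\mu$, with reward $r'$ and terminal payoff $v'$. For every atom $(r'',v'')$ of $\nu$, the root has one more child, reached with probability $(1-p)\nu(r'',v'')$ and reward $r''$. Below this child we place a fixed law of value $v''$, which exists by (A3).

For $j=1,\dots,m$, let $\mathbf p_j$ place the law $\mu_{i+j}$ below $s^i$, with indices taken modulo $m$. The average $\bar{\mathbf p}$ places $\bar\mu$ below every $s^i$. Put $x=W(\bar\mu)$ and $L=\frac1m\sum_i\delta_{W(\mu_i)}$. Then $V(\bar{\mathbf p})$ is the left side of (5), and every $V(\mathbf p_j)$ is the right side.

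Apply Lemma 1 to the augmentation of the double that Definition 3 provides. The action leading to $\mathbf p_j$ must be optimal, so $V(\bar{\mathbf p})\le V(\mathbf p_j)$. This proves (6) for equal weights. Repeating laws gives all rational weights, and (A1) gives the rest.

(b)⇒(c). This is Lemma 3.

(c)⇒(a). Fix a skeleton. By (A1) and induction on the stages, some compact interval $J$ contains all rewards and all values under all kernels. Take $H,g,d$ from (4). Let the auxiliary action at stage $t$ be $(z_t,\eta_t)\in\mathbb N\times H$. Put $g_t=g(\eta_{t-1},r_t,z_t)$ and $d_t=d(\eta_{t-1},r_t,z_t)$, and define

$$G_t=\sum_{k=1}^{t}d_1\cdots d_{k-1}\,g_k+d_1\cdots d_t\,\varphi(V(s_t)),\qquad G=G_T .$$

The function $G$ does not depend on $P$, because $V(s_T)$ is the terminal payoff. Since $d\ge0$, backward induction with (4) shows that $G_t$ is the optimal conditional expectation of $G$ once $s_t$ has been observed and $z_t$ chosen. At stage $0$, with the first action fixed, this gives $\widetilde Q(a;P)=\varphi(Q(a;P))$. ∎

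The reduction also covers the infinite horizon. Let $W$ be a risk measure with $\gamma<1$ and scale $\varphi$, let the rewards lie in $[-1,1]$, and take $J=[-\frac1{1-\gamma},\frac1{1-\gamma}]$. By Definition 2, the Bellman operator of $W$ is a $\gamma$-contraction on $J$-valued functions. In the variable $U=\varphi(V)$ it becomes

$$\mathcal TU(s)=\sup_{a,\eta}\ \mathbb E\Big[\max_z\big\{g(\eta,r,z)+d(\eta,r,z)\,U(s')\big\}\Big],\qquad r=r(s,a,s').$$

Value iteration for this risk-neutral operator therefore converges to $\varphi(V^*)$ from any $\varphi(J)$-valued start. The same $H,g,d$ serve all such MDPs.

### B. Classification of the Reducible Risk Measures

By (S3), the scale inherits the symmetries of the criterion. For risk measures this leaves a single parameter.

**Theorem 2.** Let $W$ be a risk measure with discount factor $\gamma$, and let $\rho(r)=W(r,0)$.

1. $W$ is reducible if and only if $\varphi_\beta$ is a scale for some $\beta\in\mathbb R$. If $\gamma<1$, then necessarily $\beta\ge0$. If $W$ is homogeneous, one can take $\beta=0$.
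2. $\varphi_0$ is a scale if and only if $W(r,v)=\rho(r)+\gamma\,\mathbb E[v]$ and $\rho$ is convex in the law.
3. Let $\gamma=1$. Then $\varphi_\beta$ is a scale if and only if $\varphi_\beta\circ\rho$ is convex in the law and
$$W(r,v)=\mathrm{Ent}_\beta(v)+\rho\big(\text{law of }r\text{ under }\mathbb P_{\beta,v}\big),\qquad\frac{d\mathbb P_{\beta,v}}{d\mathbb P}=\frac{e^{-\beta v}}{\mathbb E[e^{-\beta v}]}.\tag{11}$$

*Proof.* *Part 1.* If $\varphi_\beta$ is a scale, then $W$ is reducible by Theorem 1. Conversely, let $W$ be reducible and take $\varphi$ from Lemma 3. Adding a constant $c$ to $r$ adds $c$ to $W$. So (S3) gives

$$\varphi(x+c)=A(c)\varphi(x)+\varphi(c)$$

for some $A(c)>0$. Exchanging $x$ and $c$ and setting $x=1$ shows that $A=1-\kappa\varphi$, where $\kappa=1-A(1)$.

If $\kappa=0$, then $\varphi$ is additive and continuous, so $\varphi=\varphi_0$. Otherwise $A$ is continuous and nonconstant, and $A(x+c)=A(x)A(c)$. Then $A(x)=e^{-\beta x}$ for some $\beta\ne0$, and $\varphi$ is an increasing affine function of $\varphi_\beta$. In both cases $\varphi_\beta$ is a scale by Lemma 2.

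If $W$ is homogeneous, (S3) also applies with $\tau(x)=2x$. But $\varphi_\beta(2x)$ is an affine function of $\varphi_\beta(x)$ only when $\beta=0$.

For any scale $\varphi_\beta$, apply (S2) with $x=\mathrm{Ent}_\beta(v)$, and apply (S1) to the decomposition of the law of $v$ into point masses. This gives

$$\gamma\,\mathrm{Ent}_\beta(v)\le W(0,v)\le\mathrm{Ent}_\beta(\gamma v)=\gamma\,\mathrm{Ent}_{\gamma\beta}(v).\tag{12}$$

Hence $\gamma\beta\le\beta$, so $\beta\ge0$ when $\gamma<1$.

*Part 2.* The stated form clearly satisfies (S1) and (S2). Conversely, let $\varphi_0$ be a scale, and let $r,v,v'$ be defined on one probability space. At each outcome, replace $v$ by $v'$ with probability $1-\theta$ and by $v'+(v-v')/\theta$ with probability $\theta$. This lottery has mean $v$. By (S2) and then (S1),

$$W(r,v)\le(1-\theta)W(r,v')+\theta\,\mathbb E\big[r+\gamma v'+\gamma(v-v')/\theta\big].$$

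Letting $\theta\downarrow0$ gives $W(r,v)-\gamma\mathbb E[v]\le W(r,v')-\gamma\mathbb E[v']$. By symmetry equality holds, and $v'=0$ gives the formula. Convexity of $\rho$ follows from (S1).

*Part 3.* The case $\beta=0$ is Part 2, so let $\beta\neq0$. Use the coordinate $y=e^{-\beta v}$ and put $\Phi=\varphi_\beta\circ W$. Because $\gamma=1$, multiplying $y$ by a positive constant multiplies $\Phi$ by the same constant. For a law $\nu$ of $(r,y)$, define the finite measure $m(r)=\sum_y y\,\nu(r,y)$, with total mass $|m|$. Formula (11) says that

$$\Phi(\nu)=|m|\;\varphi_\beta\big(\rho(m/|m|)\big).\tag{13}$$

Suppose that (13) holds and $\varphi_\beta\circ\rho$ is convex. The right side of (13) is the perspective of a convex function, so it is convex in $m$. Since $m$ is linear in $\nu$, (S1) holds. Lotteries that preserve the mean of $y$ do not change $m$, so (S2) holds.

Conversely, let $\varphi_\beta$ be a scale. We show that $\Phi(\nu)$ depends only on $m$. Let $\nu'$ have the same $m$ as $\nu$, and write $\nu'(r)$ for its reward marginal. Choose $\kappa\in(0,1)$ so small that $\pi=\kappa y\,\nu'(r)/m(r)$ is less than $1$ at every atom $(r,y)$ of $\nu$. For $0<\theta<1$, replace $y$ at that atom by

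- $(1-\theta)y'/\kappa$, with $y'\sim\nu'(\cdot|r)$, with probability $\pi$;
- $\theta y/(1-\pi)$ with probability $1-\pi$.

Since $\nu'(r)\,\mathbb E[y'|r]=m(r)$, this lottery has mean $y$. At reward $r$, the first branch receives total mass $\kappa\nu'(r)$.

The new law is therefore a mixture of two laws. The first has weight $\kappa$ and is $\nu'$ with $y$ multiplied by $(1-\theta)/\kappa$. The second is a law $\nu''$, which does not depend on $\theta$, with $y$ multiplied by $\theta$. By (S2) and (S1),

$$\Phi(\nu)\le(1-\theta)\,\Phi(\nu')+(1-\kappa)\,\theta\,\Phi(\nu'').$$

Letting $\theta\downarrow0$ and using symmetry gives $\Phi(\nu)=\Phi(\nu')$. Now choose $\nu'$ with $y\equiv|m|$ and $r\sim m/|m|$ to obtain (13). Convexity of $\varphi_\beta\circ\rho$ follows from (S1). ∎

Parts 1 and 2 give the converse to [1].

**Corollary 1.** A homogeneous risk measure, and in particular a coherent one, is reducible if and only if it is an ECRM whose one-step measure is convex in the law.

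For such a measure, (4) with $\varphi=\varphi_0$ and $v=0$ writes $\rho$ as a supremum of expected manipulated rewards, as in (3). So among coherent measures, arbitrary augmentations reach nothing beyond one auxiliary action per stage with the original discount factor.

For nested measures, Theorem 2 confines risk aversion to a band whose width is set by $\gamma$. Recall that an optimized certainty equivalent [26] has the form

$$\rho(X)=\sup_{\eta\in\mathbb R}\{\eta+\mathbb E[u(X-\eta)]\},$$

where $u:\mathbb R\to\mathbb R$ is concave and nondecreasing, $u(0)=0$ and $1\in\partial u(0)$.

**Corollary 2.** Let $W(r,v)=\rho(r+\gamma v)$.

1. If $W$ is reducible, then $\mathrm{Ent}_{\beta/\gamma}\le\rho\le\mathrm{Ent}_\beta$ for some $\beta$. If $\rho$ is also homogeneous, then $\rho=\mathbb E$.
2. If $\beta>0$ and $\rho=\sum_iw_i\,\mathrm{Ent}_{b_i}$ is a convex combination with all $b_i\in[\beta,\beta/\gamma]$, then $W$ is reducible.
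3. If $\rho$ is an optimized certainty equivalent, then $W$ is reducible if and only if $\rho=\mathrm{Ent}_b$ for some $b\ge0$.

*Proof.* Part 1 is (12) applied to $v=X/\gamma$, with $\beta=0$ in the homogeneous case.

In Part 2,

$$e^{-\beta W(r,v)}=\prod_i\big(\mathbb E[e^{-b_i(r+\gamma v)}]\big)^{\beta w_i/b_i}.$$

The exponents sum to at most one, so the product is concave in the law. This gives (S1). If $\mathbb E[e^{-\beta v}]=e^{-\beta x}$, then $\mathbb E[e^{-\gamma b_iv}]\le e^{-\gamma b_ix}$ by Jensen's inequality, because $\gamma b_i\le\beta$. This gives (S2).

In Part 3, sufficiency follows from Part 2 and the trivial case $b=0$. For necessity, let $\varphi_\beta$ be a scale. Since $u(x)\le x$, we have $\rho\le\mathbb E$. If $\beta\le0$, the lower bound in Part 1 then gives $\rho=\mathbb E$. So assume $\beta>0$.

Choose supergradients $u'(x)$ with $u'(0)=1$. Let $C$ be the convex set of laws with $\mathbb E[u'(X)]=1$. On $C$ the choice $\eta=0$ is optimal, so $\rho=\mathbb E[u(X)]$ is affine there. Since $\varphi_\beta$ is strictly concave and $\varphi_\beta\circ\rho$ is convex, $\rho$ is constant on $C$. As $\delta_0\in C$, the constant is zero.

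In particular $\delta_x\notin C$ for $x\ne0$, because $\rho(\delta_x)=x$. Hence $u'(x)>1>u'(y)$ whenever $x<0<y$. The law in $C$ supported on $\{x,y\}$ then gives

$$\frac{u(x)}{1-u'(x)}=\frac{u(y)}{1-u'(y)}.$$

The left side is positive. Thus $u'=1-bu$ for a constant $b>0$. It follows that $u(x)=(1-e^{-bx})/b$ and $\rho=\mathrm{Ent}_b$. ∎

For $\gamma=1$, Part 1 is a form of the theorem of Kupper and Schachermayer [13]. The averages in Part 2 were studied as static functionals in [27]. Part 3 contrasts with the static case, where every optimized certainty equivalent can be reduced [4].

### C. Approximate Reductions

One might hope that nested CVaR can at least be reduced approximately. The next theorem rules this out. It combines Lemma 1 with the effect, studied by Dillenberger [28], that resolving a lottery gradually can greatly lower its recursive value.

**Theorem 3.** Let $W$ be a coherent risk measure that is not an ECRM, and let $\varepsilon>0$. For all large $T$ there is a skeleton of horizon $T$, with all returns in $[0,\gamma^T]$, that has the following property. For every augmentation, there are a kernel $P$ and a maximizer $a$ of $\widetilde Q(\cdot\,;P)$ such that

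$$Q(a;P)\le\varepsilon\,\gamma^T\qquad\text{and}\qquad\max_{a'}Q(a';P)\ge(1-\varepsilon)\,\gamma^T .$$

*Proof.* Let $\sigma(v)=W(0,v)/\gamma$, and let $\kappa=-\sigma(\xi)$ for a fair random sign $\xi$. Superadditivity and monotonicity give $0\le\kappa\le1$.

We first show that $\kappa>0$. Suppose that $\kappa=0$. On a uniform space with an even number of points, every mean-zero vector is a nonnegative combination of differences $e_i-e_j$ of coordinate vectors. Each such difference is the average of two balanced sign vectors. Hence $\sigma(v)\ge\mathbb E[v]$ on such spaces, and then also $\sigma(v)\le-\sigma(-v)\le\mathbb E[v]$. By (A1), $\sigma=\mathbb E$ on all laws. Superadditivity now gives

$$W(r,v)\ge W(r,0)+\gamma\mathbb E[v],\qquad W(r,0)\ge W(r,v)-\gamma\mathbb E[v].$$

So $W$ is an ECRM, a contradiction.

For a fair lottery $v$ between two numbers $y$ and $y'$, in either order,

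$$\sigma(v)=\frac{y+y'}2-\kappa\,\frac{|y-y'|}2\le\frac{1+\kappa}2\,y+\frac{1-\kappa}2\,y'.\tag{14}$$

Let $n=T-1$. Consider the tree with zero rewards whose first $n$ transitions reveal signs $x_1,\dots,x_n$ and whose last transition selects a terminal payoff in $\{0,1\}$. For $\theta\in\{\pm1\}^n$, let $\mathbf p_\theta$ make the signs independent and fair, with payoff $1$ exactly when $\sum_i\theta_ix_i>-\kappa n/2$.

Apply (14) at each stage $i$, putting the larger weight on the outcome $\theta_ix_i=-1$. Let $\zeta_1,\dots,\zeta_n$ be independent signs with mean $-\kappa$. Backward induction and Hoeffding's inequality give

$$V(\mathbf p_\theta)\le\gamma^T\,\mathbb P\Big(\sum_i\zeta_i>-\kappa n/2\Big)\le\gamma^Te^{-\kappa^2n/8}.$$

Now let $\bar{\mathbf p}$ be the average of all the $\mathbf p_\theta$. Under $\bar{\mathbf p}$, the payoff $B_n$ is independent of the signs. By Hoeffding's inequality again, it equals $0$ with probability at most $e^{-\kappa^2n/8}$. All states at stage $n$ have the same value, so $V(\bar{\mathbf p})=\gamma^T\sigma(B_n)$. By (A1), $\sigma(B_n)\to1$. Lemma 1, applied to the double of this tree, gives the result. ∎

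## IV. Illustrative Examples

### A. A 13-State MDP with No Reduction

Consider the nested measure with $\rho=(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}_{1/2}$ and $\lambda>0$. Take a tree with zero rewards in which a fair coin selects one of two states, each followed by a terminal payoff in $\{0,1\}$.

Under $\mathbf p_1$, the payoff is surely $1$ after the first state and is a fair coin after the second. Under $\mathbf p_2$, the two states are exchanged. Under their average $\bar{\mathbf p}$, the payoff is $1$ with probability $3/4$ after either state. Direct calculation gives

$$V(\mathbf p_1)=V(\mathbf p_2)=\gamma^2\,\frac{3-2\lambda-\lambda^2}{4},\qquad V(\bar{\mathbf p})=\gamma^2\,\frac{3-\lambda}{4}.$$

The double of this tree has 13 states. By Lemma 1, every augmentation of it has, for some kernel, an optimal action that loses $\gamma^2\lambda(1+\lambda)/4$. For nested CVaR, where $\lambda=1$, this is half the range of the return. Under the ECRM built from the same $\rho$, all three laws have value $3\gamma^2/4$, and the obstruction disappears.

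### B. Reducible Measures Beyond ECRMs

An ECRM is neutral toward uncertainty in the continuation value. By Corollary 1, a reducible risk measure that is averse to this uncertainty must give up homogeneity.

For $\gamma=1$ and $\beta>0$, one such measure is

$$W(r,v)=\max_\eta\ \mathrm{Ent}_\beta\big(g_0(\eta,r)+v\big),$$

with $g_0$ from (3). It penalizes both the lower tail of the next reward and the spread of the continuation value. It belongs to the family (11), and (4) holds with $\varphi=\varphi_\beta$, $g=0$ and $d=e^{-\beta g_0(\eta,r)}$. The manipulated reward of [1] has moved into the discount factor.

For $\gamma<1$, the nested entropic measure $\mathrm{Ent}_\beta(r+\gamma v)$ shows the role of the second auxiliary action. With $U=-e^{-\beta V}$, its Bellman equation becomes

$$U(s)=\max_a\ \mathbb E\Big[\max_{z>0}\ e^{-\beta r}\big\{-(1-\gamma)z^{\gamma}+\gamma z^{\gamma-1}U(s')\big\}\Big].$$

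The inner maximum is attained at $z=-U(s')$, so the agent in effect reports the value of the state it has just reached. This case is implicit in [15], [17], and Ref. [29] uses an exponential change of variables to convexify regularized robust MDPs. By Corollary 2, no other nested optimized certainty equivalent except the mean has a reduction.

## V. CONCLUSIONS

We determined which stationary, continuous, law-invariant, time-consistent criteria can be optimized through a model-independent risk-neutral reformulation. They are the criteria that prefer early information, and each has a reduction of the form (4). For risk measures the scale is linear or exponential. Under coherence only ECRMs remain, and coherent measures outside that class cannot be reduced even approximately.

Our negative results concern a single risk-neutral problem built on the trajectories of the original MDP. They do not exclude methods that estimate the kernel, resample transitions or solve a sequence of risk-neutral problems. The positive results bound neither the size of the auxiliary action set nor the manipulated discount factors, so they do not by themselves give sample-efficient algorithms. It remains open whether the reducible risk measures with $\gamma<1$ and $\beta>0$, which are characterized by (S1) and (S2), have a closed form like (11).

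## References

[1] X. Yu and S. Shen, "Risk-averse reinforcement learning via dynamic time-consistent risk measures," *IEEE Conference on Decision and Control*, 2022; arXiv:2301.05981.

[2] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *Journal of Risk*, vol. 2, 2000.

[3] N. Bäuerle and J. Ott, "Markov decision processes with average-value-at-risk criteria," *Mathematical Methods of Operations Research*, vol. 74, 2011.

[4] K. Wang, D. Liang, N. Kallus, and W. Sun, "A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents," *ICML*, 2025.

[5] A. Eichhorn and W. Römisch, "Polyhedral risk measures in stochastic programming," *SIAM Journal on Optimization*, vol. 16, 2005.

[6] A. Ruszczyński, "Risk-averse dynamic programming for Markov decision processes," *Mathematical Programming*, vol. 125, 2010.

[7] Y. Du, S. Wang, and L. Huang, "Provably efficient risk-sensitive reinforcement learning: Iterated CVaR and worst path," *ICLR*, 2023.

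[8] W. Xu, X. Gao, and X. He, "Regret bounds for Markov decision processes with recursive optimized certainty equivalents," *ICML*, 2023.

[9] H. Liang and Z.-Q. Luo, "Regret bounds for risk-sensitive reinforcement learning with Lipschitz dynamic risk measures," arXiv:2306.02399.

[10] O. Mortensen and M. S. Talebi, "On the sample complexity of discounted reinforcement learning with optimized certainty equivalents," arXiv:2605.21763.

[11] T. Homem-de-Mello and B. K. Pagnoncelli, "Risk aversion in multistage stochastic programming: A modeling and algorithmic perspective," *European Journal of Operational Research*, vol. 249, 2016.

[12] M. Bowling, J. D. Martin, D. Abel, and W. Dabney, "Settling the reward hypothesis," *ICML*, 2023.

[13] M. Kupper and W. Schachermayer, "Representation results for law invariant time consistent functions," *Mathematics and Financial Economics*, vol. 2, 2009.

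[14] A. Benyamine, J. Grand-Clément, M. Petrik, M. I. Jordan, and A. Durmus, "Dynamic programming for epistemic uncertainty in Markov decision processes," arXiv:2602.03381.

[15] D. M. Kreps and E. L. Porteus, "Temporal resolution of uncertainty and dynamic choice theory," *Econometrica*, vol. 46, 1978.

[16] M. J. Machina, "Temporal risk and the nature of induced preferences," *Journal of Economic Theory*, vol. 33, 1984.

[17] H. Ergin and T. Sarver, "Hidden actions and preferences for timing of resolution of uncertainty," *Theoretical Economics*, vol. 10, 2015.

[18] T. Sarver, "Dynamic mixture-averse preferences," *Econometrica*, vol. 86, 2018.

[19] S. Grant, A. Kajii, and B. Polak, "Intrinsic preference for information," *Journal of Economic Theory*, vol. 83, 1998.

[20] S. Grant, A. Kajii, and B. Polak, "Temporal resolution of uncertainty and recursive non-expected utility models," *Econometrica*, vol. 68, 2000.

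[21] T. Strzalecki, "Temporal resolution of uncertainty and recursive models of ambiguity aversion," *Econometrica*, vol. 81, 2013.

[22] L. Stanca, "Recursive preferences, correlation aversion, and the temporal resolution of uncertainty," arXiv:2304.04599.

[23] Y. Kannai, "Concavifiability and constructions of concave utility functions," *Journal of Mathematical Economics*, vol. 4, 1977.

[24] G. Debreu, "Least concave utility functions," *Journal of Mathematical Economics*, vol. 3, 1976.

[25] J. Fan and A. Ruszczyński, "Process-based risk measures and risk-averse control of discrete-time systems," arXiv:1411.2675.

[26] A. Ben-Tal and M. Teboulle, "An old-new concept of convex risk measures: The optimized certainty equivalent," *Mathematical Finance*, vol. 17, 2007.

[27] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "Monotone additive statistics," *Econometrica*, vol. 92, 2024.

[28] D. Dillenberger, "Preferences for one-shot resolution of uncertainty and Allais-type behavior," *Econometrica*, vol. 78, 2010.

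[29] J. Grand-Clément and M. Petrik, "On the convex formulations of robust Markov decision processes," arXiv:2209.10187.
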